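# Nonconvex TV$^q$-Models in Function Space: Almost Sure Existence under Rough Noise and a Sharp Threshold Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonconvex TV$^q$-model, $0<q<1$, with an additional quadratic gradient term is considered in $H^1_0$ of a planar domain. Its objective is not weakly lower semicontinuous, and minimizers need not exist. It is shown that noise in the data restores existence. Suppose that the back-projected noise is Gaussian with an elliptic covariance operator of order $-2s$, where $0<s<3/2$. For $s>3/4$, assume also some local Sobolev regularity of the clean data and of the forward operator. Then, almost surely, the nonconvex problem has a unique minimizer, this minimizer solves the convex relaxation, and all minimizing sequences converge strongly. The result holds at every positive noise level, covers tomography with white noise, and extends to a large class of isotropic nonconvex penalties. The exponent $3/2$ cannot be increased: for every $s>3/2$ a denoising problem is constructed which, with positive probability, has no minimizer. The endpoint $s=3/2$ is left open.

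## 1 Introduction

Nonconvex penalties on the gradient are used in image restoration when flat regions and sharp edges are wanted. For several classes of discrete models, Nikolova [24] explained their effect by showing that the differences of a minimizer avoid a whole interval of values. Hintermüller and Wu [16] developed a superlinearly convergent solver for a discretized and smoothed version of

$$\inf_{u\in H_0^1(\Omega)}\int_\Omega\Big(\frac\mu2|\nabla u|^2+\frac\alpha q|\nabla u|^q+\frac\lambda2|Ku-z|^2\Big)dx,\qquad \alpha,\mu>0,\quad 0<q<1. \tag{1}$$

They also considered (1) itself, whose solvability decides whether discrete global minimizers approximate a solution of the same model. The objective is not weakly lower semicontinuous. They obtained a minimizer only for its convex relaxation, and warned by a Bolza example that such a minimizer may be far from optimal. For $\mu=0$, Hintermüller, Valkonen and Wu [15] later showed that the relaxed regularizer vanishes identically, and they proposed modified models.

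The general theory of nonconvex integrals does not settle the question. Attainment has been characterized for affine boundary data without lower-order terms [7, 14]; see also [2] for the Kohn–Strang functional [21]. Existence theorems such as [6, 13] impose structural conditions on the integrand. Stegall's variational principle [27] gives minimizers for a residual set of linear perturbations in $H^{-1}(\Omega)$. Such a set, however, need not meet $L^2(\Omega)$, and it may have probability zero for the noise that is actually present.

In this paper we prove that, in two dimensions, the unmodified problem (1) is almost surely well posed when the noise is rough enough. Roughness is measured by the order $-2s$ of the covariance of the noise in $K^*\lambda z$, which is assumed Gaussian and elliptic. For $0<s<3/2$, under a local regularity condition which is void for $s\le3/4$, the gradient of the relaxed minimizer almost surely avoids the range in which the penalty differs from its convex envelope (Theorem 4.1). The relaxation is therefore exact, and a gap of the type found in [24] survives in the continuum. The theorem also applies to the Huberized model of [16], to the Kohn–Strang functional, and to Perona–Malik type penalties with a quadratic term. For $s>3/2$ it fails for (1) (Theorem 5.2).

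The mechanism is related to the rounding of phase transitions by disorder [18, 1] and to staircasing in total variation denoising [19]. Where the relaxed gradient lies in the nonconvex range, level lines behave like elastic strings in a random field. The scaling argument of Larkin [22] suggests that noise of wavelength $\varepsilon$ displaces such a string by $\varepsilon$ over a length $\varepsilon^{1-2s/3}$. This length tends to zero exactly when $s<3/2$. Rigorous results on single interfaces are found in [11, 25].

In our problem the level lines interact, they depend on the noise, and the set to be excluded is merely measurable. We resample part of the noise at one scale, in the spirit of [9], and bound the response of the solution from above and from below. The two bounds have the same exponent. The contradiction comes from an additional factor $o(1)$ in the upper bound.

Section 2 contains the assumptions and the convex analysis. The upper bound is proved in Section 3, and the lower bound and the existence theorem in Section 4. Section 5 treats smoother noise.

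## 2 TV$^q$ variational model and its relaxation

Let $\Omega\subset\mathbb R^2$ be bounded and open. Functions on $\Omega$ are extended by zero. We write $H^t$ for $H^t(\mathbb R^2)$, $\|\cdot\|$ for the $L^2$-norm, $\langle k\rangle=(1+|k|^2)^{1/2}$ and $p^\perp=(-p_2,p_1)$. The positive constants $c,C$ may change from line to line. We study

$$J(u):=\int_\Omega\varphi(|\nabla u|)\,dx+\frac12\langle Au,u\rangle-\langle f,u\rangle,\qquad u\in H_0^1(\Omega), \tag{2}$$

where $A$ is bounded, self-adjoint and nonnegative on $L^2(\Omega)$. Up to an additive constant, (1) is the case $\varphi(t)=\frac\mu2t^2+\frac\alpha qt^q$, $A=K^*\lambda K$, $f=K^*\lambda z$. The form (2) remains meaningful when $K$ maps into another $L^2$-space and $z$ contains white noise, provided $f\in H^{-1}(\Omega)$.

Let $\bar W(p)=\bar\varphi(|p|)$ be the convex envelope of $p\mapsto\varphi(|p|)$, and let $\bar J$ be (2) with $\bar\varphi$ in place of $\varphi$. Let $\mathcal I\subset(0,\infty)$ be the union of the open intervals on which $\bar\varphi$ is affine. We make the following assumptions.

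**(H1)** The function $\varphi$ is lower semicontinuous, $\varphi(0)=0$, and $ct^2\le\varphi(t)\le C(1+t^2)$. The derivative $\bar\varphi'$ is Lipschitz on $(0,\infty)$. Either $\bar\varphi'(0+)>0$, or $\bar\varphi''\ge c$ near $0$.

**(H2)** We have $f=f_0+\xi$, where $f_0\in L^2(\Omega)$ is deterministic and $\xi$ is a *noise of order* $s>0$. This means that $\xi$ is a centered Gaussian distribution on $\Omega$ with
$$\mathbb E\langle\xi,v\rangle\langle\xi,v'\rangle=\langle Qv,v'\rangle,\qquad\langle Qv,v\rangle\ge c\|v\|_{H^{-s}}^2\qquad(v,v'\in C_c^\infty(\Omega)),$$
where $Q$ is a pseudodifferential operator on $\mathbb R^2$ with symbol in $S^{-2s}_{1,0}$.

**(H3)** Let $s':=\max\{0,4s/3-1\}$. There is an open set $\Omega_0\subset\Omega$ of full measure such that $f_0\in H^{s'}_{\rm loc}(\Omega_0)$ and $A$ maps $H_0^1(\Omega)$ continuously into $H^{s'}_{\rm loc}(\Omega_0)$.

For (1), the envelope $\bar\varphi$ is linear on $[0,t_*]$ and equals $\varphi$ beyond $t_*$, where [16]
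$$t_*=\big(2\alpha(1-q)/(q\mu)\big)^{1/(2-q)}.$$
Thus (H1) holds and $\mathcal I=(0,t_*)$. The Kohn–Strang penalty $t^2+\mathbf 1_{t>0}$ has the same structure.

Assumption (H1) also holds for $\frac\mu2t^2+\alpha\varphi_0(t)$ if $\varphi_0$ is the Huber function of [16], $\log(1+t^2)$, $t^2/(1+t^2)$ or $\min\{t^2,1\}$. In these cases $\bar\varphi=\varphi$ near $0$, and the bound $\varphi''\le C$ passes to the envelope.

The basic example for (H2) is the Matérn field $\varsigma(1-\Delta)^{-s/2}\dot W$, where $\dot W$ is white noise and $\varsigma>0$. For $1<s<2$ its samples are locally Hölder continuous of every order below $s-1$. For all $s>0$ the embedding $H_0^1(\Omega)\subset H^{-s}$ is Hilbert–Schmidt, so $\xi$ is a Gaussian element of $H^{-1}(\Omega)$. We refer to [3] for standard facts on Gaussian measures.

The functional $\bar J$ is convex, continuous and coercive. By convex duality [12], $u$ minimizes it if and only if there is a *stress* $\sigma\in L^2(\Omega)^2$ with

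$$\sigma\in\partial\bar W(\nabla u)\ \text{ a.e.},\qquad-\operatorname{div}\sigma+Au=f. \tag{3}$$

Moreover, $\|\nabla u\|+\|\sigma\|\le C(1+\|f\|_{H^{-1}(\Omega)})$. The triples $(f,u,\sigma)$ satisfying (3) form a closed set. We may therefore fix a universally measurable selection $f\mapsto(u,\sigma)$ [20, Theorem 18.1].

Our estimates are expressed through the Fenchel gap
$$\Gamma(p,\sigma):=\bar W(p)+\bar W^*(\sigma)-p\cdot\sigma .$$
It is convex in $p$, and $0\le\Gamma\le C(1+|p|^2+|\sigma|^2)$. By the last part of (H1), $\bar W^*$ is of class $C^{1,1}$ on some disc $\{|\sigma|\le2c_*\}$. We set $N(\sigma):=\sigma/\max\{|\sigma|,c_*\}$.

**Lemma 2.1.** *Assume (H1), and let $p,p',\sigma\in\mathbb R^2$ and $\sigma'\in\partial\bar W(p)$. Then*

$$\min\{|p|,1\}\,|\sigma-\sigma'|^2+|p|\,|N(\sigma)-N(\sigma')|^2\le C\,\Gamma(p,\sigma), \tag{4}$$

$$|(I-N(\sigma)\otimes N(\sigma))(p-p')|^2\le C(1+|p|+|p'|)\big(\Gamma(p,\sigma)+\Gamma(p',\sigma)\big). \tag{5}$$

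*If $\bar\varphi$ has constant slope $\ell$ on $[|p|-\delta,|p|+\delta]\subset(0,\infty)$ and $\nu=p/|p|$, then*

$$|\sigma\cdot\nu-\ell|+|\sigma-\ell\nu|^2\le C_\delta\,\Gamma(p,\sigma). \tag{6}$$

*Proof.* We have $\Gamma(p,\sigma)=\sup_v\{\sigma\cdot v-\bar W(p+v)+\bar W(p)\}$. The function $\bar W(p)-\bar\varphi'(0+)|p|$ has a Lipschitz gradient. Hence, for $p\neq0$,
$$\bar W(p+v)\le\bar W(p)+\sigma'\cdot v+C|v|^2/\min\{|p|,1\}.$$
Maximizing over $v$ bounds the first term in (4). The second is then bounded by using $|N(\sigma)-N(\sigma')|\le2|\sigma-\sigma'|/\max\{|\sigma'|,c_*\}$ and $|\sigma'|\ge c|p|$. The choices $v=\pm\delta\nu$, together with (4), give (6).

If $|\sigma|\ge c_*$, then (5) follows from
$$\Gamma(p,\sigma)\ge|p||\sigma|-p\cdot\sigma\ge c_*\,|p\cdot N(\sigma)^\perp|^2/(2|p|).$$
If $|\sigma|<c_*$, then $\bar W^*(\sigma+v)\le\bar W^*(\sigma)+\nabla\bar W^*(\sigma)\cdot v+C|v|^2$ for all $v$. As before, this gives $\Gamma(p,\sigma)\ge c|p-\nabla\bar W^*(\sigma)|^2$. The same holds for $p'$, and (5) follows. □

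The next result reduces well-posedness to a property of the relaxed minimizer. Its last step is the extreme point argument of Visintin [28].

**Theorem 2.2** (Criterion for well-posedness)**.** *Assume (H1). Suppose that $\bar J$ has a unique minimizer $u$ and that $|\nabla u|\notin\mathcal I$ a.e. Then $J(u)=\bar J(u)$, and $u$ is the unique minimizer of $J$. Every minimizing sequence of $J$ or of $\bar J$ converges to $u$ strongly in $H_0^1(\Omega)$.*

*Proof.* By lower semicontinuity, $\varphi=\bar\varphi$ outside $\mathcal I$. Since $J\ge\bar J$, the first two claims follow, and it suffices to consider a minimizing sequence $(u_k)$ of $\bar J$. It converges weakly to $u$, and (3) gives
$$\int_\Omega\Gamma(\nabla u_k,\sigma)\le\bar J(u_k)-\bar J(u)\to0 .$$
Any Young measure generated by a subsequence of $(\nabla u_k)$ is thus supported in $\partial\bar W^*(\sigma(x))$. This set is a point or a radial segment. The barycenter $\nabla u(x)$ is an extreme point of it, so the Young measure is a Dirac mass. Hence $\nabla u_k\to\nabla u$ in measure. Also $\int\bar W(\nabla u_k)\to\int\bar W(\nabla u)$. Therefore $|\nabla u_k|^2\le C\bar W(\nabla u_k)$ is uniformly integrable, and the convergence is strong. □

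## 3 Response of the relaxed solution to the noise

In this section (H1)–(H3) hold with $0<s<3/2$. For $0<\varepsilon\le1$ we put
$$\gamma:=2s/3\in(0,1),\qquad\rho:=\varepsilon^\gamma,\qquad\text{so that }\ \varepsilon^s=\rho^{3/2}\ \text{ and }\ \varepsilon=o(\rho).$$
Constants do not depend on $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$.

### 3.1 Mean response and resampling at one scale

Let $u$ be the selected solution for $f_0+\xi$. We denote the covariance form of a Gaussian element $\zeta$ of $H^{-1}(\Omega)$ by $Q_\zeta$.

**Lemma 3.1.** *There is a deterministic sequence $Z=(Z_i)$ in $H_0^1(\Omega)$ with the following property. If $\xi=\zeta+\zeta'$ with independent centered Gaussian elements $\zeta,\zeta'$ of $H^{-1}(\Omega)$, and $S$ is a bounded operator on $H_0^1(\Omega)$, then*

$$\mathbb E\langle\zeta,Su\rangle=\sum_iQ_\zeta(SZ_i,Z_i). \tag{7}$$

*Proof.* Let $\mathcal Y$ be the closure of $H_0^1(\Omega)$ in $H^{-s}$, with inner product $Q_\xi$. The Gaussian variable $\langle\xi,v\rangle$ is defined for all $v\in\mathcal Y$. The operator $Mv:=\mathbb E[\langle\xi,v\rangle u]$ is bounded from $\mathcal Y$ to $H_0^1(\Omega)$, hence compact on $\mathcal Y$.

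The function $V(f):=-\min\bar J$ is convex, and minimizers of $\bar J$ are subgradients of $V$. By the Cameron–Martin formula, the convex function $v\mapsto\mathbb EV(f_0+\xi+Qv)$ is smooth on $\mathcal Y$, with gradient
$$\mathbb E\big[u\exp\big(\langle\xi,v\rangle-\tfrac12Q_\xi(v,v)\big)\big].$$
Its Hessian at $0$ is $M$. Thus $M$ is symmetric and nonnegative.

Let $(y_i)$ be an orthonormal eigenbasis with eigenvalues $m_i$, and put $Z_i:=\sqrt{m_i}\,y_i$. The independent standard Gaussians $g_i=\langle\xi,y_i\rangle$ determine $\xi$. Hence $\mathbb E[\zeta\mid\xi]=\sum_ig_iQ_\zeta(\cdot,y_i)$, with convergence in $L^2(\mathbb P;H^{-1}(\Omega))$. Pairing with $Su$ and taking expectations gives $\sum_iQ_\zeta(SMy_i,y_i)$, which is (7). □

We regard $Z$ as an $\ell^2$-valued distribution and omit the sum over $i$. The choice $\zeta=\xi$, $S=I$ shows that $Z\in H^{-s}$.

Fix a radial mollifier $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi=1$. Write $\chi_\varepsilon=\varepsilon^{-2}\chi(\cdot/\varepsilon)$ and $v_\varepsilon=\chi_\varepsilon*v$. Given $\eta\in C_c^\infty(\mathbb R^2)$ with $0\le\eta\le1$, and an $\mathbb R^2$-valued white noise $\dot W$, define
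$$F:=c_0\,\varepsilon^{s+1}\chi_\varepsilon*\dot W,\qquad\zeta:=\eta\operatorname{div}F_\varepsilon .$$
Then

$$|\mathbb E\,F(x)\otimes F(y)|\le C\varepsilon^{2s}\,\mathbf 1_{|x-y|\le2\varepsilon},\qquad Q_\zeta(v,v)=\frac{c_0^2\varepsilon^{2s}}{4\pi^2}\int|\varepsilon k|^2\hat\chi(\varepsilon k)^4|\widehat{\eta v}|^2dk. \tag{8}$$

In particular $Q_\zeta(v,v)\le Cc_0^2\|v\|^2_{H^{-s}}$. We fix $c_0>0$, independent of $\varepsilon$, so that $Q_\zeta\le Q_\xi$.

Take independent copies $(F^j,\zeta^j)$, $j=0,1,2$, and an independent centered Gaussian element $\xi^\circ$ with covariance $Q_\xi-Q_\zeta$. The fields $\xi^j:=\xi^\circ+\zeta^j$ are exchangeable, and each has the law of $\xi$. Let $(u^j,\sigma^j)$ be the selected solution for $f_0+\xi^j$, and set
$$w:=u^1-u^2,\qquad a^2:=\mathbb E\|\nabla w\|^2,\qquad b=b(\varepsilon):=\mathbb E\langle\zeta^1,u^1\rangle=Q_\zeta(Z,Z),$$
$$\beta=\beta(\varepsilon):=\int\min\{1,\varepsilon|k|\}^2\langle k\rangle^{-2s}|\widehat{\eta Z}|^2dk.$$

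**Lemma 3.2.** *We have $a=o(1)$, $b\le C\varepsilon^s$ and $Z\in H^{-\gamma}$. Moreover,*

$$c\int_{1/2\le\varepsilon|k|\le1}\langle k\rangle^{-2s}|\widehat{\eta Z}|^2dk\le b\le C\beta, \tag{9}$$

$$\mathbb E\int_\Omega\Gamma(\nabla u^1,\sigma^0)\,dx\le b,\qquad\mathbb E\|Aw\|^2\le Cb. \tag{10}$$

*Proof.* Estimate (9) follows from (8), since $\hat\chi\ge1/2$ on the unit disc. Also $\mathbb E\|\zeta\|^2_{H^{-1}(\Omega)}\le C\varepsilon^{2s}$, which gives $b\le C\varepsilon^s$. Applying these two facts with a cutoff equal to $1$ on $\Omega$, we find $\int_{2^{j-1}\le|k|\le2^j}|\hat Z|^2\le C2^{js}$. Since $2\gamma>s$, it follows that $Z\in H^{-\gamma}$.

The map $\xi\mapsto u$ is square integrable for the law of $\xi$. It can therefore be approximated in mean square by bounded Lipschitz maps from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$. Both $\xi^1$ and $\xi^2$ have this law, and $\mathbb E\|\xi^1-\xi^2\|^2_{H^{-1}(\Omega)}\to0$. Hence $a\to0$.

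Finally, testing the difference of the equations (3) with $w$ gives
$$\mathbb E\int_\Omega\big(\Gamma(\nabla u^1,\sigma^2)+\Gamma(\nabla u^2,\sigma^1)\big)+\mathbb E\langle Aw,w\rangle=\mathbb E\langle\zeta^1-\zeta^2,w\rangle=2b.$$
Exchangeability yields (10). □

### 3.2 Comparison at neighboring points

From now on $\eta\in C_c^\infty(\Omega_0)$, and $\varepsilon$ is small compared with the distance from $\operatorname{supp}\eta$ to $\partial\Omega_0$. Let $[g]_x$ be the mean of $g$ over $B_\varepsilon(x)$. Define
$$G(x):=\sum_{i\ne j}\frac1{|B_\varepsilon|^2}\iint_{B_\varepsilon(x)^2}\Gamma(\nabla u^i(y),\sigma^j(y'))\,dy\,dy',\qquad\kappa^2:=\mathbb E\int\eta^2G\,dx,$$
and $R(x):=1+\sum_j[\,|\nabla u^j|\,]_x$. Note that $\mathbb E\int_\Omega R^2\le C$.

The next lemma is a difference quotient estimate, as in the stress regularity theory of [4]. The rough forcing is handled by (7).

**Lemma 3.3.** *We have $\kappa^2\le C\beta+o(\rho^2)$.*

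*Proof.* Put
$$d(h):=\mathbb E\int\eta^2(x)\,\Gamma(\nabla u^1(x+h),\sigma^0(x))\,dx,\qquad D:=\sup_{|h|\le2\varepsilon}d(h)<\infty .$$
By exchangeability and the Lipschitz continuity of $\eta$, we have $\kappa^2\le C(D+\varepsilon^2)$.

Fix $|h|\le2\varepsilon$, and let $\delta_hv=v(\cdot+h)-v$ and $\Lambda=\delta_h+\delta_{-h}=-\delta_h^*\delta_h$. Testing the equation for $\sigma^0$ with $\eta^2\Lambda u^1$ gives
$$d(h)+d(-h)-2d(0)=I_1+I_2-I_3-I_4,$$
where
$$I_1=\mathbb E\int\bar W(\nabla u^1)\,\Lambda(\eta^2),\qquad I_2=\mathbb E\int\sigma^0\cdot\nabla(\eta^2)\,\Lambda u^1,$$
$$I_3=\mathbb E\langle f_0-Au^0,\eta^2\Lambda u^1\rangle,\qquad I_4=\mathbb E\langle\xi^0,\eta^2\Lambda u^1\rangle .$$
Clearly $|I_1|\le C\varepsilon^2$.

*The term $I_2$.* Summation by parts gives $|I_2|\le C\varepsilon^2+C\,\mathbb E\int\eta|\delta_h\sigma^0||\delta_hu^1|$. With $p_t=\nabla u^1(x+th)$ we have $|\delta_hu^1(x)|\le2\varepsilon\int_0^1|p_t|\,dt$. Compare both values of $\sigma^0$ with $\sigma^1(x+th)$ and use (4). This gives
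$$|p_t||\delta_h\sigma^0(x)|\le C(1+|p_t|)\big(\Gamma(p_t,\sigma^0(x))^{1/2}+\Gamma(p_t,\sigma^0(x+h))^{1/2}\big).$$
By the Cauchy–Schwarz inequality, $|I_2|\le C\varepsilon^2+C\varepsilon\sqrt D$.

*The term $I_3$.* The symbol of $\Lambda$ is bounded by $C\min\{1,\varepsilon|k|\}^2$. Since $s'<1$ and the law of $u^1$ does not depend on $\varepsilon$, dominated convergence gives $(\mathbb E\|\Lambda u^1\|^2_{H^{-s'}})^{1/2}=o(\varepsilon^{1+s'})$. By (H3) and $1+s'\ge2\gamma$, we obtain $I_3=o(\rho^2)$ uniformly in $h$.

*The term $I_4$.* Since $\zeta^0$ is independent of $u^1$, we may replace $\xi^0$ by $\xi^\circ$. Then (7) gives
$$I_4=\langle QZ,\eta^2\Lambda Z\rangle-Q_\zeta(\eta^2\Lambda Z,Z).$$
Let $v=\eta Z$. We have $\eta\Lambda Z=\Lambda v-T$, where
$$T=\delta_h\eta\,\delta_hZ+\delta_{-h}\eta\,\delta_{-h}Z+(\Lambda\eta)Z.$$
From $Z\in H^{-\gamma}$ we get
$$\|T\|_{H^{-s}}\le C\varepsilon,\qquad\|T\|_{H^{-2\gamma}}+\varepsilon\|\delta_hv\|_{H^{-2\gamma}}+\|\Lambda v\|_{H^{-2\gamma-1}}\le C\varepsilon^{1+\gamma}.$$
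Recall that $2s=3\gamma$. By the standard calculus [17, Section 18.1], $Q$ maps $H^{-\gamma}$ to $H^{2\gamma}$. The commutator $[\delta_h,Q]$ does so with norm $O(\varepsilon)$, and $[\eta,Q]$ maps $H^{-\gamma}$ to $H^{2\gamma+1}$. Consequently,
$$\langle QZ,\eta^2\Lambda Z\rangle=\langle Qv,\Lambda v\rangle+O(\varepsilon^{1+\gamma})=-\langle Q\delta_hv,\delta_hv\rangle+O(\varepsilon^{1+\gamma})=O(\beta+\varepsilon^{1+\gamma}).$$
Furthermore,
$$|Q_\zeta(\eta^2\Lambda Z,Z)|\le C\sqrt b\,\|\eta^2\Lambda Z\|_{H^{-s}}\le C\sqrt b\,(\sqrt\beta+\varepsilon).$$

Now $d\ge0$, $d(0)\le b\le C\beta$ and $\varepsilon^{1+\gamma}=o(\rho^2)$. Altogether $D\le C\beta+C\varepsilon\sqrt D+o(\rho^2)$, and Young's inequality completes the proof. □

### 3.3 Averaging along curves

We next bound $b$ in terms of $\kappa$. The stress $\sigma^0$ is independent of $F^1$, yet it predicts the direction of $\nabla w$. We can therefore average $F^1$ along the curves orthogonal to this direction.

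**Lemma 3.4.** *For every $\vartheta>0$ we have $b\le\vartheta(\rho^2+\kappa^2)$ for all sufficiently small $\varepsilon$.*

*Proof.* Write $F=F^1$ and $v=\nabla w_\varepsilon$. Since $\zeta^1$ is independent of $u^2$,
$$b=\mathbb E\langle\zeta^1,w\rangle=-\mathbb E\int F\cdot\nabla(\eta w)_\varepsilon .$$
We have $\|(\eta\nabla w)_\varepsilon-\eta v\|\le C\varepsilon\|\nabla w\|$. We also have
$$\mathbb E\|F_\varepsilon\cdot\nabla\eta\|^2_{H^{-1}}\le C\varepsilon^{2s+2}\int\hat\chi(\varepsilon k)^4\langle k\rangle^{-2}dk\le C\varepsilon^{2s+2}|\log\varepsilon|.$$
As $s+1>2\gamma$, it follows that

$$b=-\mathbb E\int\eta\,F\cdot v\,dx+o(\rho^2). \tag{11}$$

*Step 1: alignment.* The field $n:=(N(\sigma^0))_\varepsilon$ is smooth and compactly supported, and $|n|\le1$. Decompose $v=mn+e$ with $m:=n\cdot v$. We claim that on $\operatorname{supp}\eta$

$$|e|+\varepsilon|\nabla e|+\varepsilon|v||\nabla n|\le C(RG)^{1/2}. \tag{12}$$

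Let $\operatorname{osc}(x):=[\,|N(\sigma^0)-n(x)|\,]_x$. Then $\varepsilon|\nabla n|\le C\operatorname{osc}$, and $\operatorname{osc}(x)\le C[\,|N(\sigma^0)-n'|\,]_x$ for every constant vector $n'$. Choose $n'=N(\sigma^j(y))$ with $j\in\{1,2\}$, multiply by $|\nabla u^j(y)|$, and average over $y\in B_\varepsilon(x)$. By (4),
$$\operatorname{osc}(x)\,[\,|\nabla w|\,]_x\le C(RG)^{1/2}.$$
Next, replace $n(x)$ by $N(\sigma^0(y'))$, average over $y'$, and use (5). This gives
$$\big[\,|(I-n(x)\otimes n(x))\nabla w|\,\big]_x\le C(RG)^{1/2}+2\operatorname{osc}(x)[\,|\nabla w|\,]_x\le C(RG)^{1/2}.$$
Since $e=(I-n\otimes n)(\chi_\varepsilon*\nabla w)$, these two estimates imply (12).

*Step 2: a damped transport equation.* Let $0<r\le1$ and $\omega:=1/r+|\nabla n|$. Let $X_t$ solve $\dot X_t=n^\perp(X_t)$ with $X_0=x$, and define
$$\psi(x):=\int_0^\infty\exp\Big(-\int_0^t\omega(X_{t'})\,dt'\Big)\,(F\cdot n)(X_t)\,dt .$$
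This continuous function solves $\omega\psi-n^\perp\cdot\nabla\psi=F\cdot n$ in the sense of distributions. Given $\xi^0$, the variable $\psi(x)$ is centered Gaussian, and it vanishes if $n(x)=0$.

If $n(x)\ne0$, cut the trajectory at the times at which $\int_0^t\omega$ is an integer. Each piece has length at most $r$. Its tangent turns by at most one radian, because $|\ddot X|\le|\nabla n||\dot X|$. Hence the piece has length at most $C\varepsilon$ in any disc of radius $2\varepsilon$. By (8) and $|n(X_t)|=|\dot X_t|$, the contribution of the $l$-th piece has variance at most $Ce^{-2l}\varepsilon^{2s+1}r$. Summing standard deviations, we obtain

$$(\mathbb E|\psi(x)|^4)^{1/4}\le C\varepsilon^s\sqrt{\varepsilon r}. \tag{13}$$

*Step 3: conclusion.* Since $v$ is a gradient, $\operatorname{div}(mn^\perp)=-\operatorname{div}e^\perp$. Testing the equation for $\psi$ with $\eta m$ gives
$$\int\eta F\cdot v=\int\eta F\cdot e+\int\psi\,\big(\omega\eta m+m\,n^\perp\cdot\nabla\eta-\eta\operatorname{div}e^\perp\big).$$
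Insert this into (11). Use (12), (13) and Hölder's inequality, with exponents $4,4,2$ for the factors $\psi$ (or $F$), $R^{1/2}$ and $\eta G^{1/2}$. The result is
$$b\le C\varepsilon^s\kappa+C\varepsilon^s\sqrt{\varepsilon r}\,\Big(\frac ar+\frac\kappa\varepsilon\Big)+o(\rho^2).$$
For $r=\delta^2\varepsilon/\rho$ with $0<\delta\le1$, this reads
$$b\le C(\rho^{1/2}+\delta)\rho\kappa+C\delta^{-1}a\rho^2+o(\rho^2),$$
with $C$ independent of $\delta$. Choose $\delta$ small and recall that $a=o(1)$. □

**Theorem 3.5** (Upper bound on the response)**.** *Along $\varepsilon=2^{-j}$ we have $b+\kappa^2=o(\rho^2)$.*

*Proof.* Let $x_j:=4^{\gamma j}b(2^{-j})$ for $j\ge0$, and define
$$(\mathcal Lx)_j:=\sum_{i\ge0}\min\{1,4^{i-j}\}\,4^{-\gamma(i-j)}x_i .$$
By (9) and $Z\in H^{-s}$,

$$4^{\gamma j}\beta(2^{-j})\le C4^{-(1-\gamma)j}+C(\mathcal Lx)_j. \tag{14}$$

Lemmas 3.3 and 3.4 therefore show that, for every $\vartheta>0$,

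$$x_j\le\vartheta\big(1+(\mathcal Lx)_j\big)\qquad\text{for all large }j. \tag{15}$$

Because $0<\gamma<1$, the positive operator $\mathcal L$ is bounded on $\ell^\infty$. It is also bounded for the norm $\sup_j2^{-\gamma j/2}|x_j|$. Our sequence has finite weighted norm, since $b\le C\varepsilon^s$.

Take $\vartheta$ so small that $\vartheta\mathcal L$ has norm at most $1/2$ in both spaces. By (15), $x\le C+\vartheta\mathcal Lx$ componentwise. Iteration gives $x\le2C+(\vartheta\mathcal L)^lx$, and the last term tends to zero componentwise as $l\to\infty$. Thus $x$ is bounded. Now (15) gives $x_j\to0$, and hence $(\mathcal Lx)_j\to0$. The assertion follows from (14) and Lemma 3.3. □

## 4 Almost sure existence

Where $|\nabla u|\in\mathcal I$, inequality (6) controls the normal component of the stress by $\Gamma$ itself, instead of by its square root. By Theorem 3.5, the stress then varies too little to balance the resampled noise.

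**Theorem 4.1** (Existence of solution)**.** *Let $\Omega\subset\mathbb R^2$ be bounded and open, and assume (H1)–(H3) with $0<s<3/2$. Then almost surely the following statements hold.*

1. *The relaxed functional $\bar J$ has a unique minimizer $u$, and $|\nabla u|\notin\mathcal I$ a.e. in $\Omega$.*
2. *The function $u$ is the unique minimizer of $J$, and $J(u)=\bar J(u)$.*
3. *Every minimizing sequence of $J$ or of $\bar J$ converges to $u$ strongly in $H_0^1(\Omega)$.*

*Proof.* A locally Lipschitz real function on a separable Banach space is Gâteaux differentiable almost everywhere for each nondegenerate Gaussian measure [26]. Applied to $V(f)=-\min\bar J$, this shows that the relaxed minimizer is almost surely unique. By Theorem 2.2, it remains to prove that $\mathbb E|\{|\nabla u|\in\mathcal I\}|=0$.

Suppose the contrary. Then there are a disc $\Omega'\Subset\Omega_0$ and numbers $t_0>3\delta>0$ such that $\bar\varphi$ has constant slope $\ell>0$ on $[t_0-3\delta,t_0+3\delta]$ and

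$$\mathbb E\big|\{x\in\Omega':\ ||\nabla u(x)|-t_0|<\delta\}\big|>0. \tag{16}$$

We use Section 3 with $\eta=1$ near $\overline{\Omega'}$ and $\varepsilon=2^{-j}\to0$. Set
$$v:=\nabla u^0_\varepsilon,\qquad\tau:=\sigma^1-\sigma^2,\qquad r:=\varepsilon/\rho .$$
Then $r\to0$ and $r/\varepsilon\to\infty$.

*Step 1: pointwise estimates.* Let $\mathcal M:=\{x:\eta(x)=1,\ ||v(x)|-t_0|\le2\delta\}$. Fix $x\in\mathcal M$ and put $\nu=v(x)/|v(x)|$. By Jensen's inequality, $[\Gamma(v(x),\sigma^i)]_x\le CG(x)$ for $i=1,2$. Hence (6) gives
$$\big[\,|\sigma^i\cdot\nu-\ell|+|\sigma^i-\ell\nu|^2\big]_x\le CG(x).$$
Subtracting the two stresses, we obtain

$$\varepsilon^2|v\cdot\Delta\tau_\varepsilon|\le CG,\qquad\varepsilon|\operatorname{curl}\tau_\varepsilon|\le C\sqrt G\qquad\text{on }\mathcal M. \tag{17}$$

The vector $p=\nabla u^0(y)$ is parallel to $\sigma^0(y)$. Therefore
$$\ell\,|p\cdot\nu^\perp|\le|p||\sigma^0(y)-\sigma^1(y')|+|p||\sigma^1(y')-\ell\nu| .$$
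Averaging over $y,y'\in B_\varepsilon(x)$ and using (4), we get $[\,|\nabla u^0\cdot\nu^\perp|\,]_x\le CR\sqrt G$. Since the matrix $\nabla v$ is symmetric, this gives

$$|(v^\perp\cdot\nabla)v|\le C\varepsilon^{-1}R\sqrt G\qquad\text{on }\mathcal M. \tag{18}$$

*Step 2: many level lines are almost straight.* For $x\in\Omega'$ let $X_t$ solve $\dot X_t=v^\perp(X_t)$ with $X_0=x$. This flow preserves area. Let $\mathbf P$ be the product of $\mathbb P$ and Lebesgue measure on $\Omega'$. For a small fixed $\delta'\in(0,\delta)$ consider
$$\mathcal E_0:=\{||v(x)|-t_0|<\delta\},\qquad\mathcal E:=\mathcal E_0\cap\Big\{\sup_{0\le t\le r}|v(X_t)-v(x)|\le\delta'\Big\}.$$
Both sets depend only on $(x,\xi^0)$. By (16) and Fatou's lemma, $\liminf\mathbf P(\mathcal E_0)>0$.

For small $\varepsilon$, a trajectory starting in $\mathcal E_0$ stays in $\mathcal M$ as long as $t\le r$ and $|v(X_t)-v(x)|$ has not exceeded $\delta'$. Thus (18), area preservation and Theorem 3.5 give
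$$\delta'\,\mathbf P(\mathcal E_0\setminus\mathcal E)\le\frac{Cr}\varepsilon\,\mathbb E\int_{\mathcal M}R\sqrt G\le\frac{C\kappa}\rho\to0.$$
Hence $\mathbf P(\mathcal E)\ge c$ for small $\varepsilon$.

*Step 3: the equation makes a line integral small.* Define
$$Y:=\varepsilon^2\int_0^r\big(v\cdot\nabla(\zeta^1-\zeta^2)_\varepsilon\big)(X_t)\,dt .$$
By (3), $\zeta^1-\zeta^2=Aw-\operatorname{div}\tau$. In the plane we have the identity
$$v\cdot\nabla\operatorname{div}\tau_\varepsilon=v\cdot\Delta\tau_\varepsilon+v^\perp\cdot\nabla\operatorname{curl}\tau_\varepsilon .$$
Therefore, on $\mathcal E$,
$$Y=\varepsilon^2\int_0^r\big(v\cdot\nabla(Aw)_\varepsilon-v\cdot\Delta\tau_\varepsilon\big)(X_t)\,dt-\varepsilon^2\big(\operatorname{curl}\tau_\varepsilon(X_r)-\operatorname{curl}\tau_\varepsilon(X_0)\big).$$
Using (10), (17), area preservation and Theorem 3.5, we conclude that

$$\int_{\mathcal E}|Y|\,d\mathbf P\le C\big(r\varepsilon\sqrt b+r\kappa^2+\varepsilon\kappa\big)=o(\varepsilon\rho). \tag{19}$$

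*Step 4: the noise makes it large.* Condition on $(x,\xi^0)\in\mathcal E$. The trajectory is then fixed, and $\eta=1$ in its $\varepsilon$-neighborhood. The variable $Y$ is centered Gaussian with variance $2c_0^2\|\mathcal K\|^2$, where
$$\mathcal K(y)=\varepsilon^{s-1}\int_0^r\nabla^2\Phi\Big(\frac{X_t-y}\varepsilon\Big)v(X_t)\,dt,\qquad\Phi:=\chi*\chi*\chi .$$
Let $P(y_1):=\int\Phi(y_1,y_2)\,dy_2$ and $\nu=v(x)/|v(x)|$. The velocity of the trajectory differs from $v(x)^\perp$ by at most $\delta'$. For $t'\in[r/3,2r/3]$ and $|y'|\le3$, comparison with a straight line gives
$$\mathcal K(X_{t'}-\varepsilon y')=\varepsilon^s\big(P''(y'\cdot\nu)\,\nu+O(\delta')\big).$$
The function $P''$ is supported in $[-3,3]$ and does not vanish identically. If $\delta'$ was chosen small enough, then $\int_{B_{3\varepsilon}(X_{t'})}|\mathcal K|^2\ge c\varepsilon^{2s+2}$. There are at least $cr/\varepsilon$ disjoint discs of this kind. The conditional variance of $Y$ is thus at least $c\varepsilon^{2s+1}r=c\varepsilon^2\rho^2$.

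It follows that $\int_{\mathcal E}|Y|\,d\mathbf P\ge c\varepsilon\rho$, which contradicts (19). □

We now return to the imaging model. For white noise, (1) is understood in the form (2).

**Corollary 4.2** (TV$^q$-restoration)**.** *Let $\alpha,\mu,\lambda>0$ be constants and $0<q<1$. In each of the following cases, and at every positive noise level, the conclusions of Theorem 4.1 hold almost surely for (1). In particular, at almost every point either $\nabla u=0$ or $|\nabla u|\ge t_*$.*

1. *Denoising: $K=I$, and $z-z_0$ is a noise of order $s\in(0,3/2)$. The clean image $z_0\in L^2(\Omega)$ is locally $H^1$ outside a closed null set.*
2. *Tomography: $K$ is the Radon transform over all angles, and $z$ is a fixed square integrable sinogram plus white noise.*
3. *Deblurring: $K=(1-\Delta)^{-s/2}:L^2(\Omega)\to L^2(\mathbb R^2)$ with $s\in(0,3/2)$, and $z$ is a fixed $L^2$-function plus white noise.*

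*Proof.* Assumptions (H2) and (H3) are immediate in the first case. In the second, $K^*K$ is convolution with $c/|x|$, with Fourier multiplier $c'/|k|$. Cutting off the kernel smoothly outside a large disc does not change the operator on $\Omega$, and it produces a symbol in $S^{-1}_{1,0}$. Thus (H2) holds with $s=1/2$, and (H3) is void. In the third case $Q$ is a multiple of $(1-\Delta)^{-s}$, and $K^*$ maps $L^2$ into $H^s\subset H^{s'}$. □

For $1<s<3/2$ the first case has $z\in L^2(\Omega)$, so it lies exactly in the setting of [16, Section 5].

**Corollary 4.3** (Consistency of discretization)**.** *Under the assumptions of Theorem 4.1, let $\varphi$ be continuous. Let $V_k\subset H_0^1(\Omega)$ be finite-dimensional subspaces with $\operatorname{dist}(v,V_k)\to0$ for every $v\in H_0^1(\Omega)$. Let $u_k$ minimize $J$ and let $\bar u_k$ minimize $\bar J$ over $V_k$. Then almost surely $u_k\to u$ and $\bar u_k\to u$ in $H_0^1(\Omega)$, and $J(\bar u_k)\to\min J$.*

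*Proof.* Both functionals are strongly continuous, so both sequences are minimizing. Apply Theorem 4.1, and then the continuity of $J$ once more. □

## 5 Smoother noise: a nonexistence example

Let $K=I$, let $\lambda>0$ be constant, and let $z=z_0+\xi$ with $\xi=\varsigma(1-\Delta)^{-s/2}\dot W$ and $s>3/2$. For (1) we have $\bar\varphi(t)\ge\ell t$, with equality on $[0,t_*]$, where $\ell=\varphi'(t_*)$. After rescaling the gray values and the objective, we may assume $\ell=\lambda=1$.

We shall construct a nonzero relaxed minimizer with $|\nabla u|<t_*$. Assume $\overline{B_{4r_0}}\subset\Omega$, and use polar coordinates $(r,\theta)$. Put
$$p_0:=t_*/2,\qquad U(r):=p_0(3r_0-r),\qquad T_0:=p_0r_0,\qquad u_0:=\min\{\max\{U,0\},T_0\}.$$
Let $h=1$ on $[2r_0,3r_0]$, and continue $h$ to a neighborhood of this interval by $(rh)'=1+r(U-u_0)$. Then $h<1$ just outside the interval. Extend $h$ further, smoothly, with values in $[0,1)$ and with support in $(r_0,4r_0)$. Define
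$$z_0:=u_0+\operatorname{div}(he_r).$$
Near $[2r_0,3r_0]$ this function equals $U+1/r$. Hence $z_0\in C_c^\infty(\Omega)$.

Fix $\delta>0$ so small that the radii $g^0_t:=3r_0-t/p_0$, for $t\in I:=[-\delta,T_0+\delta]$, lie in the open set where $z_0=U+1/r$. The circle of radius $g_t^0$ then has curvature $z_0-t$.

The next lemma shows that this family of curves survives the noise. It uses the regularity gained by integrating a rough field along a curve. The integration by parts in its proof is that of nonlinear Young integration [5]; see also [10] for a regularity threshold in flows of random Hölder fields.

**Lemma 5.1.** *For every $\delta_1>0$ there is an event of positive probability, with probability tending to one as $\varsigma\to0$, on which the following holds. We have $\|\xi\|_{L^\infty(\Omega)}\le\delta_1$. There are curves $r=g_t(\theta)$, $t\in I$, with curvature $z-t$, such that the map $t\mapsto g_t-g_t^0\in C^1(\mathbb T)$ has supremum norm and Lipschitz constant at most $\delta_1$.*

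*Proof.* Let $C^{-1}$ be the completion of $C(\mathbb T)$ for the norm $\sup_{0\le\theta\le2\pi}|\int_0^\theta\cdot\,|$. Multiplication by $C^1$-functions is bounded on this space. The curvature equation is
$$\mathcal F_t(g):=-\Big(\frac{g'}{\sqrt{g^2+g'^2}}\Big)'+\frac g{\sqrt{g^2+g'^2}}+g\,(t-z_0(g))=g\,\xi(ge^{i\theta}).$$
The map $\mathcal F_t:C^1\to C^{-1}$ is smooth near $g_t^0$ and vanishes at $g_t^0$. Its derivative there, $L_t=-\partial_\theta^2/g_t^0+p_0g_t^0$, is uniformly invertible.

Split $\xi=\sum_{j\ge1}\xi_j$ into independent stationary fields with spectra in $\{|k|\le2\}$ for $j=1$ and in $\{2^{j-1}<|k|\le2^j\}$ for $j\ge2$. Put $\Xi_j(r,\theta)=r\xi_j(re^{i\theta})$. Fix $0<s_1<s-3/2$ and constants $0<\delta_3\ll\delta_2\ll\min\{\delta_1,1\}$.

We construct inductively solutions $g_t^j$ of $\mathcal F_t(g)=\sum_{i\le j}\Xi_i(g,\cdot)$ which depend only on $\xi_1,\dots,\xi_j$ and have bounded $t$-derivative. Given $g^{j-1}$, define for $m=0,1,2$ and $|y|\le\delta_22^{-j}$
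$$\Psi_m(\theta,y,t):=\int_0^\theta\partial_r^m\Xi_j\big(g_t^{j-1}(\theta')+y,\theta'\big)\,d\theta' .$$
Let $\mathcal G_j$ be the event on which
$$\sup|\Psi_m|\le\delta_32^{(m-1-s_1)j}\quad(m=0,1,2),\qquad\|\xi_j\|_{L^\infty(\Omega)}\le\delta_32^{-s_1j}.$$

*Probability of $\mathcal G_j$.* Let $\mathfrak m$ be a measure on one of these curves with bounded density with respect to $d\theta$. Every disc of radius $\varrho$ has mass at most $C\varrho$. Therefore
$$\int_{|k|\le2^j}|\hat{\mathfrak m}|^2dk\le C4^j\iint e^{-4^{j-1}|x-x'|^2}\,d|\mathfrak m|(x)\,d|\mathfrak m|(x')\le C2^j .$$
Given $\xi_1,\dots,\xi_{j-1}$, the Gaussian variable $\Psi_m$ thus has standard deviation at most $C\varsigma2^{(m+1/2-s)j}$. Its first derivatives in $(\theta,y,t)$ satisfy this bound with an extra factor $2^j$. Morrey's inequality on boxes of size comparable to $2^{-j}$ gives, for every $p>3$,
$$\mathbb E[\,\sup|\Psi_m|\mid\xi_1,\dots,\xi_{j-1}]\le C_p\,\varsigma\,2^{(m+1/2-s+3/p)j}.$$
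Similarly, $\mathbb E\|\xi_j\|_{L^\infty(\Omega)}\le C_p\varsigma2^{(1-s+2/p)j}$.

Taking $p$ large, we find $s_2>0$ such that $\mathcal G_j$ fails with conditional probability at most $C\varsigma2^{-s_2j}$. Moreover, $\mathcal G_j$ occurs whenever $\|\xi_j\|_{C^2(\overline\Omega)}$ is below a deterministic positive number, and this has positive probability. Hence $\bigcap_j\mathcal G_j$ has positive probability, which tends to one as $\varsigma\to0$.

*The induction step.* Let $\mathcal B_j$ be the closed $C^1$-ball of radius $\delta_22^{-j}$ around $g_t^{j-1}$. For $g=g_t^{j-1}+y\in\mathcal B_j$ and $m=0,1$, the chain rule gives
$$\int_0^\theta\partial_r^m\Xi_j(g,\theta')\,d\theta'=\Psi_m(\theta,y(\theta),t)-\int_0^\theta\Psi_{m+1}(\theta',y(\theta'),t)\,y'(\theta')\,d\theta'.$$
On $\mathcal G_j$ it follows that $\|\partial_r^m\Xi_j(g,\cdot)\|_{C^{-1}}\le C\delta_32^{(m-1-s_1)j}$.

Suppose that $\mathcal G_1,\dots,\mathcal G_j$ occur and that $\mathcal B_j\subset\dots\subset\mathcal B_1$. On $\mathcal B_j$, the derivative of $\mathcal F_t^j:=\mathcal F_t-\sum_{i\le j}\Xi_i$ is then within $C\delta_2$ of $L_t$. Also $\|\mathcal F_t^j(g_t^{j-1})\|_{C^{-1}}\le C\delta_32^{-j}$. The contraction principle yields a unique zero $g_t^j\in\mathcal B_j$, and
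$$\|g_t^j-g_t^{j-1}\|_{C^1}\le C\delta_32^{-j}\le\delta_22^{-j-1}.$$
In particular $\mathcal B_{j+1}\subset\mathcal B_j$. By the implicit function theorem, $\partial_tg_t^j=-(D\mathcal F_t^j)^{-1}g_t^j$. This is within $C\delta_2$ of $-1/p_0=\partial_tg_t^0$ in $C^1$.

On $\bigcap_j\mathcal G_j$ the series $\sum\xi_j$ converges uniformly on $\Omega$, and $g_t:=\lim_jg_t^j$ has the required properties. □

To show that these curves are the level lines of the relaxed minimizer, we use the level set formulation of total variation denoising; see, e.g., [8].

**Theorem 5.2** (Nonexistence)**.** *Let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open. Let $\alpha,\mu,\lambda>0$ be constants, $0<q<1$, $K=I$ and $s>3/2$. There is $z_0\in C_c^\infty(\Omega)$ such that, for every $\varsigma>0$, problem (1) with $z=z_0+\varsigma(1-\Delta)^{-s/2}\dot W$ has no minimizer on an event of positive probability. This probability tends to one as $\varsigma\to0$.*

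*Proof.* We work on the event of Lemma 5.1 with $\delta_1$ small. Extend $z$ by zero. For sets $E\subset\mathbb R^2$ of finite measure and $t\ge0$, let
$$\mathcal P_t(E):=\operatorname{Per}(E)+\int_E(t-z),\qquad\mathcal P^-(E):=\operatorname{Per}(E)+\int_Ez .$$
For $z=z_0$, and with $n_E$ the outer normal, the divergence theorem gives
$$\mathcal P_t(E)=\int_{\partial^*E}(1-h\,e_r\cdot n_E)+\int_E(t-u_0),\qquad\mathcal P^-(E)=\int_{\partial^*E}(1+h\,e_r\cdot n_E)+\int_Eu_0 .$$
The set $\{u_0>t\}$ minimizes both terms of $\mathcal P_t$. Hence every minimizer of $\mathcal P_t$ is empty or a centered disc with radius in $[2r_0,3r_0]$, and it is empty for $t>T_0$. Also $\min\mathcal P_0<0$, and only the empty set minimizes $\mathcal P^-$.

For perturbed $z$, minimizers exist in a fixed disc containing $\Omega$, since intersection with that disc does not increase the energies. They satisfy uniform density estimates: at each boundary point, both the set and its complement fill a fixed fraction of every small disc [23, Theorem 21.11]. By compactness, the following therefore holds for small $\delta_1$.

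- The empty set minimizes $\mathcal P^-$ and $\mathcal P_{T_0+\delta}$, while $\min\mathcal P_0<0$.
- For $0\le t\le T_0+\delta$, each nonempty minimizer of $\mathcal P_t$ lies between the centered discs of radii $2r_0-\delta/(2p_0)$ and $3r_0+\delta/(2p_0)$.

The curves $g_t$ foliate an annulus containing the region between these two discs. Define $\tilde u$ on it by $\tilde u(g_t(\theta)e^{i\theta})=t$. This function is Lipschitz, with $|\nabla\tilde u|\le\frac32p_0<t_*$. The curves have uniformly bounded curvature, so their outer unit normal $n$ is a Lipschitz field. It satisfies $\operatorname{div}n=z-\tilde u$ a.e.

Let $E_t:=\{r<g_t(\theta)\}$, and let $E$ be a nonempty minimizer of $\mathcal P_t$ with $0\le t\le T_0+\delta$. The divergence theorem gives
$$\mathcal P_t(E)-\mathcal P_t(E_t)\ge\int(\mathbf 1_E-\mathbf 1_{E_t})(t-\tilde u)\ge0 .$$
Put $T:=\inf\{t\ge0:\min\mathcal P_t=0\}\in(0,T_0+\delta]$. Then $E_t$ minimizes $\mathcal P_t$ for $t<T$, and the empty set does so for $t>T$.

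By the coarea formula, every $v\in H_0^1(\Omega)$ satisfies
$$\bar J(v)\ge\int_\Omega\Big(|\nabla v|+\frac12v^2-zv\Big)\ge\int_0^\infty\big(\mathcal P_t(\{v>t\})+\mathcal P^-(\{v<-t\})\big)dt\ge\int_0^T\mathcal P_t(E_t)\,dt.$$
Equality holds throughout for the Lipschitz function $u:=\int_0^T\mathbf 1_{E_t}\,dt$. Thus $u$ minimizes $\bar J$, and by strict convexity it is the only minimizer.

The relaxation theorem gives $\inf J=\min\bar J$ [12, Chapter X]. Any minimizer of $J$ would therefore equal $u$. But $0<|\nabla u|<t_*$ on a set of positive measure, so $J(u)>\bar J(u)$. □

## 6 Conclusion

In two dimensions, the solvability of the TV$^q$-model (1) depends on the roughness of the noise. Under (H1)–(H3), noise of order $0<s<3/2$ makes the nonconvex problem almost surely well posed, however small its amplitude. The global minimizer is then the strong limit of solutions of discrete convex problems. For $s>3/2$, nonexistence can persist under the noise.

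The results concern global minimizers, and they make no assertion about other stationary points that a Newton-type solver may find. The endpoint $s=3/2$ remains open, because the operator $\mathcal L$ in Theorem 3.5 is no longer bounded on $\ell^\infty$ there. Higher dimensions are also not covered, since both bounds on the response rely on integration along curves.
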